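# The Limits of Secant Methods for Well-Conditioned Zero-Residual Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Secant methods reuse old function values in order to avoid computing Jacobians. Their fast local convergence is well understood. Much less is known about how much they can save before the local phase begins, and whether they can make up for the absence of an exact gradient.

We settle both questions for well-conditioned zero-residual least-squares problems in which the product of the residual norm and the norm of its second derivative is bounded. Let there be $m$ residuals and $n$ unknowns, with $n$ large, and hold the conditioning and curvature bounds fixed. Given function values and forward-mode derivatives, the optimal worst-case number of evaluations needed to reach residual norm $\varepsilon$ has order $n+n\log(1/\varepsilon)/\log n$ when $m=n$. It has order $n\log(1/\varepsilon)$ when $m\ge 2n$. With reverse-mode gradients, $O(\log(1/\varepsilon))$ evaluations suffice. The lower bounds hold for all randomized algorithms in exact arithmetic, even when the sum of squares is strongly convex with condition number arbitrarily close to one.

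## 1 Introduction

We consider the problem

$$\min_x\ f(x)=\tfrac12\|F(x)\|^2,\qquad F:\mathbb R^n\to\mathbb R^m,\quad m\ge n, \tag{1.1}$$

when the minimum value is zero. For $m=n$ this is the zero-finding problem. Norms are Euclidean or induced by the Euclidean norm, and $J(x)$ is the Jacobian of $F$.

Forming $J(x)$ by differences, or by the forward mode of automatic differentiation (AD), costs about $n$ evaluations of $F$. A secant method [4] instead maintains an approximation, typically through

$$B_{k+1}=B_k+\frac{(F(x_{k+1})-F(x_k)-B_ks_k)s_k^T}{s_k^Ts_k},\qquad s_k=x_{k+1}-x_k. \tag{1.2}$$

The reverse mode of AD supplies information of another kind. It returns the gradient $\nabla f=J^TF$ for the price of a few evaluations of $F$ [11].

Coleman, Xu and Liu [6] combine (1.2) with reverse-mode gradients. They argue informally that a secant method can do without the gradient when $m=n$ but needs it when $m>n$. Their discussion raises a quantitative question: *how much can any use of past function values save, in either case, if the gradient is unavailable?*

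We study this question on a class of benign problems. Fix $\kappa>1$ and $h>0$. Let $\mathcal P$ consist of the $C^2$ maps $F:\mathbb R^n\to\mathbb R^m$ with $\|F(0)\|\le1$ such that, for every $x$:

- (A1) the singular values of $J(x)$ lie in $[1/\kappa,\kappa]$;
- (A2) $\|F(x)\|\,\|F''(x)\|\le h$;
- (A3) $\|J(x)^TF(x)\|\ge\|F(x)\|/\kappa$.

Condition (A2) bounds the part of $\nabla^2f$ that the Gauss-Newton method discards. Condition (A3) excludes stationary points with nonzero residual, and follows from (A1) when $m=n$. The eigenvalues of $\nabla^2f$ lie in $[\kappa^{-2}-h,\kappa^2+h]$. Thus, for $\kappa$ near 1 and $h$ near 0, $f$ is strongly convex and almost perfectly conditioned.

A *forward query* names $x,v\in\mathbb R^n$ and returns $F(x)$ and $J(x)v$. Let $Q(\varepsilon)$ be the least number of forward queries with which some randomized algorithm, for every $F\in\mathcal P$, outputs a point with $\|F(x)\|\le\varepsilon$ with probability at least $1/2$. Memory and (measurable) computation between queries are unrestricted. The model includes Broyden's method with any derivative-free globalization and any refresh rule, as well as multisecant, Anderson and Jacobian-free Newton-Krylov methods.

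**Theorem 1.1** *There is an absolute constant $n_0$ such that the following hold for $n\ge n_0$ and $0<\varepsilon\le1/2$, with implied constants depending only on $\kappa$ and $h$.*

1. *If $m=n$, then $Q(\varepsilon)=\Theta\big(n+n\log(1/\varepsilon)/\log n\big)$.*
2. *If $m\ge2n$, then $Q(\varepsilon)=\Theta\big(n\log(1/\varepsilon)\big)$.*
3. *If $\nabla f$ can be queried, then $O(\log(1/\varepsilon))$ queries suffice for every $m\ge n$.*

*The lower bound in part 1 and the upper bound in part 2 hold for every $m\ge n$. The upper bounds in parts 1 and 2 are attained by deterministic methods that use only values of $F$.*

In the worst case, therefore, reusing old evaluations saves a factor of order $\log n$ on square systems. It saves at most a constant factor when $m\ge2n$. A reverse sweep at each step saves a factor of order $n$.

Earlier work leaves this question open. The superlinear convergence theorems for secant methods [5, 12] are local, as is Brent's logarithmic gain in efficiency [3]. Global convergence theorems such as [10] are asymptotic. On the side of lower bounds, it is known that a single linear system can require order $n$ products when the transpose is unavailable; see [14] for Krylov methods and [7] for general algorithms. To our knowledge, this $\Omega(n)$ was the best lower bound available for $\mathcal P$. It allows a method that pays for one Jacobian and then proceeds at constant cost per step.

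Lower bounds of the form "dimension times number of steps" are known for oracles that return one scalar [9, 17]. Here each reply contains at least $n$ numbers, and a secant update uses all of them. Yudin and Gasnikov [20] obtain optimal bounds for Gauss-Newton-type methods, but they count full Jacobians.

The main difficulty is the square case. We must move the Jacobian, along a short path that the algorithm may inspect, to a matrix that the algorithm cannot invert. Theorem 4.1 shows that a path of length $O(\log n)$ suffices. Section 2 gives the upper bounds, and Section 3 derives the lower bounds from Theorem 4.1, which is proved in Section 4.

## 2 Upper Bounds

Let $\varphi=\|F(x)\|>0$. By (A1), $\|F\|\ge\varphi/2$ on the ball of radius $\varphi/(2\kappa)$ about $x$. Hence (A2) gives

$$\|F''(y)\|\le2h/\varphi\qquad\text{for }\|y-x\|\le\varphi/(2\kappa). \tag{2.1}$$

Consequently, for any prescribed $\tau>0$, one difference quotient yields $J(x)v$ with error at most $\tau\|v\|$.

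**Theorem 2.1** *For every $m\ge n$, residual norm $\varepsilon$ can be reached with $O(\log(1/\varepsilon))$ gradients, or with $O(n\log(1/\varepsilon))$ values of $F$.*

**Proof.** Put $\Lambda=\kappa^2+h$ and $g=\nabla f(x)$, and suppose that $\|\tilde g-g\|\le\|g\|/2$. Since $\|\nabla^2f\|\le\Lambda$, condition (A3) gives

$$f(x-\tilde g/\Lambda)\le f(x)-\frac{\|g\|^2-\|\tilde g-g\|^2}{2\Lambda}\le\Big(1-\frac{3}{4\Lambda\kappa^2}\Big)f(x).$$

For the first claim take $\tilde g=g$. For the second take $\tilde g=B^TF(x)$, where $B$ is a difference Jacobian with $\|B-J(x)\|\le1/(2\kappa)$. □

When $m=n$, one difference Jacobian can serve for $\log_2n$ steps. The device is Ulm's recursion $X_j=2X_{j-1}-X_{j-1}J_jX_{j-1}$ for an approximate inverse [19], applied to vectors without forming the matrices. Put $\alpha=1/(24\kappa^2(1+h))$, $\ell=\lfloor\log_2n\rfloor$ and $J_j=J(x_j)$.

**Algorithm 1** *(One cycle for a square system, starting from $x_0$.)*

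1. *Compute by differences a matrix $B$ with $\|B-J_0\|\le1/(10\kappa)$, and define $S_0(b)=B^{-1}b$.*
2. *For $j\ge1$, define $S_j(b)$ as follows. Compute $s=S_{j-1}(b)$. With one difference quotient at $x_j$, compute $\tilde r$ within $\|s\|/(100\kappa)$ of $b-J_js$. Return $s+S_{j-1}(\tilde r)$.*
3. *For $j=0,\dots,\ell-1$, set $x_{j+1}=x_j-\alpha S_j(F(x_j))$, stopping if $F(x_j)=0$.*

**Theorem 2.2** *If $m=n$, a cycle uses at most $2n$ values of $F$ and gives $\|F(x_\ell)\|\le(1-\alpha/2)^\ell\|F(x_0)\|$, unless it stops at a zero.*

**Proof.** We show by induction that

$$\|J_jS_j(b)-b\|\le\|b\|/5\qquad\text{for all }b. \tag{2.2}$$

For $j=0$ the left side is at most $\|b\|/9$.

Suppose that (2.2) holds for $j$. Then $\|S_j(b)\|\le1.2\kappa\|b\|$, so the step from $x_j$ stays in the ball of (2.1). Along that step the Jacobian changes by at most $2.4\alpha\kappa h\le1/(10\kappa)$. It follows that

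$$\|F(x_{j+1})\|\le(1-\alpha+0.2\alpha+0.12\alpha)\|F(x_j)\|\le(1-\alpha/2)\|F(x_j)\|,$$

and also that $\|J_{j+1}S_j(b)-b\|\le0.32\|b\|$ for all $b$. In the computation of $S_{j+1}(b)$, the error in $\tilde r$ is at most $0.012\|b\|$. The final residual is therefore at most $(0.32\cdot0.332+0.012)\|b\|\le\|b\|/5$, which completes the induction.

A call of $S_j$ uses $2^j-1$ difference quotients. Including the values $F(x_j)$, the cycle costs at most $n+\sum_{j<\ell}2^j\le2n$. □

Repeating the cycle gives the upper bound in part 1 of Theorem 1.1.

## 3 Lower Bounds

From here on, $c$ and $C$ denote positive absolute constants whose values may change, and $n$ is sufficiently large. Fix a smooth nondecreasing function $\chi$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Fix $0<\eta\le1/10$. An $m\times n$ matrix is *admissible* if it is within $\eta$ of a matrix with orthonormal columns.

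A *lock of length $d$*, starting at an admissible matrix $A$, is a random pair $(P,e)$ with the following properties.

- (L1) $P$ is a smooth curve of admissible matrices with $\|P'\|,\|P''\|\le C$. It satisfies $P(u)=A$ for $u\le0$ and $P(u)=P(d)$ for $u\ge d$.
- (L2) $e$ is a unit vector in the range of $P(d)$.
- (L3) Suppose that an algorithm is given $e$, adaptively chooses $q=\lfloor cn\rfloor$ vectors $v_t$, and receives for each the whole curve $u\mapsto P(u)v_t$. Then
$$\Pr\big[\operatorname{dist}\big(e,\,P(d)\operatorname{span}\{v_1,\dots,v_q\}\big)\le1/2\big]\le1/8 .$$

**Theorem 3.1** *From every admissible $A$ there starts a lock of length $O(\log(n/\eta))$. If $m\ge2n$, there is one of length 2.*

**Proof.** Let $O$ have orthonormal columns, with $\|A-O\|\le\eta$. Each leg of the curves below occupies a unit interval and is parametrized using $\chi$.

If $m\ge2n$, choose $O'$ with orthonormal columns and range orthogonal to that of $O$. Let $U$ be a Haar orthogonal $n\times n$ matrix. Move linearly from $A$ to $O$, and then along $\cos\theta\,O+\sin\theta\,O'U$ for $0\le\theta\le\pi/2$. Take $e=O'e_1$, where $e_1$ is the first coordinate vector.

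The reply to $v_t$ is determined by $Uv_t$, and we may assume the $v_t$ orthonormal. Given the past, $Uv_t$ is then uniform among the unit vectors orthogonal to its predecessors. The span of the $Uv_t$ is thus a uniform $q$-dimensional subspace. The squared norm of the projection of $e_1$ onto it has mean $q/n$, and Markov's inequality gives (L3).

For general $m\ge n$ and even $n$, take $W$, $\Omega_i$, $P_i$ and $e$ from Theorem 4.1, with $\zeta=\eta/3$. Condition on $\|W\|\le3$, an event of probability at least $1/2$. Move linearly from $A$ to $OP_0$, and then successively along

$$O(\cos\theta\,I+\sin\theta\,\Omega_i)P_{i-1},\qquad0\le\theta\le\pi/2.$$

The middle factor is orthogonal, so all these matrices are admissible. Use $Oe$ as the target. The reply to $v_t$ is determined by the vectors $P_iv_t$, so Theorem 4.1 gives (L3), the conditioning costing a factor of at most 2. For odd $n$, use $P_i\oplus1$ and $(e,0)$, with $P_i$ and $e$ in dimension $n-1$. □

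We now place locks in nested balls, following the localization idea of [16]. Each lock ends at an admissible matrix, so the conditioning does not deteriorate from one ball to the next.

**Theorem 3.2** *Let $\eta$ be sufficiently small in terms of $\kappa$. If a lock of length $d\ge1$ starts from every admissible matrix, then $Q(\varepsilon)=\Omega(n+n\log(1/\varepsilon)/d)$, with a constant depending only on $\kappa$ and $h$.*

**Proof.** First consider $F(x)=O(Ux-e_1)$, where $O$ has orthonormal columns and $U$ is Haar. A forward query involves two products with $U$, and the output counts as one more. The argument just given shows that $Q(\varepsilon)=\Omega(n)$.

*Construction.* Fix a small $\mu\in(0,1)$. Let $A_0$ have orthonormal columns, let $c_0$ be a unit vector, and put $r_0=1/2$ and $F_0(x)=A_0(x-c_0)$.

Suppose that $F_k(x)=A_k(x-c_k)$ on a neighborhood of the closed ball $\mathcal B_k$ with center $c_k$ and radius $r_k$. Draw a fresh lock $(P,e)$ starting at $A_k$, and set

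$$u(x)=\mu\log\frac{r_k}{\|x-c_k\|},\qquad\rho_k=r_k\exp(-(d+1)/\mu).$$

Define $F_{k+1}=F_k$ outside $\mathcal B_k$. Inside $\mathcal B_k$, put

$$F_{k+1}(x)=P(u(x))(x-c_k)-\frac{\rho_k}{4}\chi(u(x)-d)\,e. \tag{3.1}$$

For $\|x-c_k\|\le\rho_k$ this equals $A_{k+1}(x-c_{k+1})$, where

$$A_{k+1}=P(d),\qquad c_{k+1}=c_k+\frac{\rho_k}{4}P(d)^\dagger e .$$

Set $r_{k+1}=\rho_k/16$. Since $\|c_{k+1}-c_k\|<0.28\rho_k$, the ball $\mathcal B_{k+1}$ lies in the interior of this affine region. The map $F_{k+1}$ is smooth, and the construction can continue. Let $F=F_K$.

*Membership in $\mathcal P$.* We have $\|F(0)\|=1$. Consider a shell $\rho_k\le s:=\|x-c_k\|\le r_k$. There $\|\nabla u\|=\mu/s$ and $\|\nabla^2u\|\le\mu/s^2$. Differentiating (3.1) gives

$$\|J(x)-P(u(x))\|\le C\mu,\qquad\|F''(x)\|\le C\mu/s,\qquad s/2\le\|F(x)\|\le2s .$$

By (L1) and (L2), $F(x)$ lies in the range of $P(u(x))$. Hence $\|J^TF\|\ge(1-\eta-C\mu)\|F\|$. Off the shells, $F$ is locally of the form $A_k(x-c_k)$. Thus (A1)–(A3) hold when $\eta$ and $\mu$ are small in terms of $\kappa$ and $h$.

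The same formulas show that $\|F(x)\|\ge r_K/2$ outside $\mathcal B_K$. Take the largest $K\ge1$ with $r_K>2\varepsilon$. Then $K=\Omega(\log(1/\varepsilon)/d)$, and a successful output must lie in $\mathcal B_K$. If there is no such $K$, then $\log(1/\varepsilon)=O(d)$ and the bound $\Omega(n)$ already proves the theorem.

*Counting queries.* Regard the output as a last query. Let $T_k$ be the index of the first query point in $\mathcal B_k$, and put $q_0=\lfloor q/2\rfloor$. Call $k$ *fast* if $T_{k+1}$ is finite and $T_{k+1}-T_k<q_0$.

Fix the algorithm's random seed and the locks before the $k$th. These determine the run up to the choice of query $T_k$. Until the choice of query $T_{k+1}$, the run is the same as on $F_{k+1}$. By (3.1), a query $(x,v)$ to $F_{k+1}$ can be answered from $e$ and the curves $P(\cdot)(x-c_k)$ and $P(\cdot)v$. Moreover, $x\in\mathcal B_{k+1}$ implies

$$\big\|P(d)\,\tfrac{4}{\rho_k}(x-c_k)-e\big\|\le1.1/4<1/2 .$$

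By (L3), each $k$ is therefore fast with probability at most $1/8$.

Reaching $\mathcal B_K$ within $Kq_0/2$ queries requires at least $K/2$ fast indices. By Markov's inequality, this has probability at most $1/4$. Averaging over the locks yields a fixed $F\in\mathcal P$ on which an algorithm with this budget succeeds with probability at most $1/4$. □

Theorems 3.1 and 3.2 give the lower bounds of Theorem 1.1.

## 4 A Short Path to a Hard Matrix

A *complex structure* is an orthogonal matrix $\Omega$ with $\Omega^2=-I$. A random complex structure is *uniform* if its law is invariant under orthogonal conjugation.

**Theorem 4.1** *Let $n\ge n_0$ be even, let $0<\zeta\le1$, and let $d\ge C\log(n/\zeta)$ be even. Take, independently, an $n\times n$ matrix $W$ with independent $N(0,1/n)$ entries, uniform complex structures $\Omega_1,\dots,\Omega_d$, and a uniform unit vector $e$. Put*

$$P_0=I+\zeta W,\qquad P_i=\Omega_iP_{i-1}.$$

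*Suppose that an algorithm is given $e$, adaptively chooses $q\le cn$ vectors $v_t$, and receives $P_0v_t,\dots,P_dv_t$ for each. Then*

$$\Pr\big[\operatorname{dist}\big(e,P_d\operatorname{span}\{v_1,\dots,v_q\}\big)\le1/2\big]\le1/16 .$$

The proof uses relative entropy to measure how far the algorithm can steer the vectors that emerge from layer $i$. If three consecutive layers of vectors have a typical Gram matrix, little steering passes through them. An atypical Gram matrix can let steering pass, but producing it uses up a fixed fraction of the relative entropy. Conditioning on adaptive products and information-theoretic query bounds appear in [2, 18]. The link between hypercontractivity and entropy contraction goes back to [1].

We write $\mathrm{KL}$ for relative entropy. We use its chain rule, convexity, data processing inequality, and superadditivity with respect to a product reference measure. We also use the variational inequality

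$$\mathbb E_\nu\,g\le\mathrm{KL}(\nu\|\nu_0)+\log\mathbb E_{\nu_0}\exp(g). \tag{4.1}$$

For a random unit vector $y$ in a Euclidean space, $H(y)$ denotes the relative entropy of its law with respect to the uniform law on the unit sphere of that space. Let $\Pi_L$ be the orthogonal projection onto $L$. Then $H(\Pi_Ly)$ denotes the relative entropy of $\Pi_Ly$ with respect to the law it would have for uniform $y$. For subspaces $L,R$ of equal dimension with principal cosines $m_j$, define

$$\Delta(L,R)=\prod_{j:\ m_j^2>1/10}(1-m_j^2)^{-1}.$$

The following three lemmas are proved in the Appendix.

**Lemma 4.2** *Let $b$ be a random unit vector in $\mathbb R^p$, $p\ge20$. Given $b$, let $g$ be uniform among the unit vectors orthogonal to $b$. Then $H(g)\le H(b)/10+C$.*

**Lemma 4.3** *Let $L,R\subset\mathbb R^p$ have dimension $r\le p/4$, with $p\ge20$ and $L\cap R=\{0\}$. There is a function $\Xi(y,L,R)\ge0$, invariant under simultaneous orthogonal transformations, with two properties.*

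1. *Every random unit vector $y$ with $H(y)<\infty$ satisfies*
$$H(\Pi_Ry)\le\tfrac15H(y)+2\big(H(y)-H(\Pi_Ly)\big)+\mathbb E\,\Xi+C .$$
2. *For uniform $y$, $\ \mathbb E\exp(\Xi/12)\le C\Delta(L,R)$.*

**Lemma 4.4** *Let $n\ge n_0$ and $r<q\le n/1000$. If $L,R$ are independent uniform $r$-dimensional subspaces of $\mathbb R^{n-r}$, then $\mathbb E\,\Delta(L,R)^q\le2$.*

**Proof of Theorem 4.1.** We may assume that the algorithm is deterministic and, by linearity, that the $v_t$ are orthonormal. Let $Y^0$ be the orthonormal $q$-frame obtained from $P_0v_1,\dots,P_0v_q$ by the Gram-Schmidt process. Set $Y^i=\Omega_iY^{i-1}$, so that $Y^i$ spans $P_i\operatorname{span}\{v_t\}$. Define

$$\Theta_i=(e,\Omega_{i+1},\dots,\Omega_d),\qquad I_i=\mathrm{KL}\big(\operatorname{law}(Y^i,\Theta_i)\,\big\|\,\text{uniform}\otimes\operatorname{law}(\Theta_i)\big).$$

*Step 1: the initial value.* Condition on $\Theta_0$ and on $P_0v_1,\dots,P_0v_{t-1}$. Then $P_0v_t$ has law $N(v_t,\zeta^2I/n)$. Its relative entropy with respect to $N(0,\zeta^2I/n)$ is $n/(2\zeta^2)$. The centered Gaussian would produce a uniform next column of $Y^0$. Data processing, convexity and the chain rule give

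$$I_0\le qn/(2\zeta^2). \tag{4.2}$$

We shall prove that, whenever $I_i<\infty$ and $i+2\le d$,

$$I_{i+2}\le0.98\,I_i+Cq. \tag{4.3}$$

*Step 2: two layers.* Write $X,Y,Z$ for $Y^i,Y^{i+1},Y^{i+2}$, with columns $x_t,y_t,z_t$. Write $\Omega=\Omega_{i+1}$, $\Omega'=\Omega_{i+2}$ and $\Theta=\Theta_{i+2}$. The *reference law*, with expectation $\mathbb E_0$, makes $X$ uniform and independent of $(\Omega,\Omega',\Theta)$. Under both laws, $Y=\Omega X$ and $Z=\Omega'Y$.

Let $\mathcal H_t$ be the σ-field generated by $\Theta$ and the first $t-1$ columns $X_{<t},Y_{<t},Z_{<t}$. Set

$$E_t=\operatorname{span}(Y_{<t})^\perp,\qquad K_t=\operatorname{span}(X_{<t},Y_{<t}),\qquad K_t'=\operatorname{span}(Y_{<t},Z_{<t}),$$

$$L_t=K_t\cap E_t,\qquad R_t=K_t'\cap E_t.$$

Under the reference law, $Y$ is uniform and independent of $(\Omega,\Omega')$, and $X=-\Omega Y$. So, given $Y_{<t}$, the spaces $L_t$ and $R_t$ are independent uniform $(t-1)$-dimensional subspaces of $E_t$. In particular, almost surely $L_t\cap R_t=\{0\}$, $x_t\notin K_t$ and $y_t\notin K_t'$. These almost sure properties, and the dimensions, persist under the true law because $I_i<\infty$.

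The spaces $K_t$ and $K_t'$ are invariant under $\Omega$ and $\Omega'$, respectively, and the two restrictions are determined by $\mathcal H_t$. We claim that, given $\mathcal H_t$ and $x_t$, the restrictions to $K_t^\perp$ and $(K_t')^\perp$ are independent uniform complex structures.

To see this, condition also on $W,\Omega_1,\dots,\Omega_i$. Then $x_t$ is determined by $\mathcal H_t$. For a fixed unit vector $b$ and a uniform complex structure, invariance shows that the image of $b$ is uniform on the unit sphere of $b^\perp$. Given that image, the restriction to the orthogonal complement of the two vectors is again uniform. The claim follows by induction on $t$.

*Step 3: one query.* In this step all laws are conditional on $\mathcal H_t$. Each of $x_t,y_t,z_t$ is regarded as a unit vector in the orthogonal complement of its predecessors. Put $a_t=H(x_t)$. A uniform $x_t$ produces uniform $y_t$ and $z_t$, so data processing gives $H(y_t)\le a_t$.

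Write $x_t=\xi+\sqrt{1-\|\xi\|^2}\,b$, where $\xi\in K_t$ and $b$ is a unit vector in $K_t^\perp$. Then

$$y_t=\Omega\xi+\sqrt{1-\|\xi\|^2}\,g,\qquad\Omega\xi=\Pi_{L_t}y_t,$$

where $g$ is uniform among the unit vectors of $K_t^\perp$ orthogonal to $b$. By the chain rule, $H(y_t)-H(\Pi_{L_t}y_t)$ is the mean of $H(g\mid\xi)$, while the mean of $H(b\mid\xi)$ is at most $a_t$. Lemma 4.2, applied conditionally on $\xi$, gives

$$H(y_t)-H(\Pi_{L_t}y_t)\le a_t/10+C.$$

The same argument applies to $z_t=\Omega'y_t$. Its component in $K_t'$ is a known isometric image of $\Pi_{R_t}y_t$, so

$$H(z_t)\le H(\Pi_{R_t}y_t)+a_t/10+C .$$

Now apply Lemma 4.3 in $E_t$, writing $\Xi_t=\Xi(y_t,L_t,R_t)$. The last two inequalities yield

$$H(z_t)\le a_t/2+\mathbb E[\Xi_t\mid\mathcal H_t]+C.$$

By the chain rule and convexity, $\sum_t\mathbb E\,a_t\le I_i$ and $I_{i+2}\le\sum_t\mathbb E\,H(z_t)$. Therefore

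$$I_{i+2}\le\tfrac12I_i+\mathbb E\sum_t\Xi_t+Cq. \tag{4.4}$$

*Step 4: the cost of an atypical Gram matrix.* Let $\Gamma$ be the Gram matrix of the $3q$ columns of $X,Y,Z$. Under the reference law, $(X,Y,Z)$ is orthogonally invariant and independent of $\Theta$. Thus $Z$ is uniform given $\Gamma$, and $\Gamma$ is independent of $(Z,\Theta)$.

Let $\mathrm{KL}_\Gamma$ be the relative entropy of the true law of $\Gamma$ with respect to its reference law. Data processing and superadditivity give

$$\mathrm{KL}_\Gamma+I_{i+2}\le I_i. \tag{4.5}$$

Put $\Delta_t=\Delta(L_t,R_t)$, which is $\mathcal H_t$-measurable. Part 2 of Lemma 4.3 and successive conditioning show that

$$\mathbb E_0\prod_t\frac{\exp(\Xi_t/12)}{C\Delta_t}\le1.$$

Hölder's inequality and Lemma 4.4 give $\mathbb E_0\prod_t\Delta_t\le2$. By the Cauchy-Schwarz inequality,

$$\log\mathbb E_0\exp\Big(\frac1{24}\sum_t\Xi_t\Big)\le Cq .$$

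Each $\Xi_t$ is orthogonally invariant, and is therefore a function of $\Gamma$. So (4.1) and (4.5) imply

$$\mathbb E\sum_t\Xi_t\le24(I_i-I_{i+2})+Cq.$$

Substituting in (4.4) gives $25I_{i+2}\le24.5\,I_i+Cq$, which proves (4.3).

*Step 5: conclusion.* By (4.2), (4.3) and the choice of $d$, we have $I_d\le Cq$. The event $\mathcal E$ in the theorem says that the projection of $e$ onto the span of $Y^d$ has squared norm at least $3/4$. For a uniform frame independent of $e$, with $q\le n/1000$, concentration on the sphere bounds its probability by $\exp(-c'n)$, where $c'>0$ is absolute. Applying (4.1) to $c'n\mathbf 1_{\mathcal E}$ gives

$$\Pr(\mathcal E)\le\frac{Cq+\log2}{c'n}.$$

This is at most $1/16$ when $q/n$ is small and $n$ is large. □

## 5 Concluding Remarks

Theorem 1.1 confirms that square and rectangular problems differ for secant methods, as [6] suggests. On the class $\mathcal P$, however, the difference is only a factor $\log n$, and the exact gradient is nearly as valuable in the square case as in the rectangular one. Occasional use of the gradient does not suffice. A gradient can be simulated by $n$ forward queries, so when $m\ge2n$, a method that uses $N$ gradients and $q$ forward queries must have $nN+q=\Omega(n\log(1/\varepsilon))$.

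These bounds are consistent with local superlinear convergence. The hard problem depends on $\varepsilon$, and (A2) allows the Lipschitz constant of its Jacobian to grow as $\varepsilon$ decreases. The bounds concern the work done before the local theory takes over.

Two questions remain open. For $n<m<2n$ our bounds differ by a factor of at most $O(\log n)$. We have also not determined the optimal dependence on $\kappa$ and $h$.

## 6 Appendix

**Proof of Lemma 4.2.** Draw $g_1,\dots,g_{10}$ independently given $b$, each distributed as $g$. Let $\nu$ be their joint law, let $\nu_0$ be that law when $b$ is uniform, and let $\pi$ be the law of ten independent uniform unit vectors. Then $10H(g)\le\mathrm{KL}(\nu\|\pi)$ and $\mathrm{KL}(\nu\|\nu_0)\le H(b)$.

The Gram matrix of the $g_j$ has the same law under $\nu$ and $\nu_0$, namely that of ten independent uniform unit vectors in $\mathbb R^{p-1}$. Given the Gram matrix, $\nu_0$ and $\pi$ agree, since both are orthogonally invariant. By the chain rule,

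$$\mathrm{KL}(\nu\|\pi)=\mathrm{KL}(\nu\|\nu_0)+\delta_p,$$

where $\delta_p$ is the relative entropy between the Gram laws in dimensions $p-1$ and $p$. Realize the vectors as normalized Gaussians and use the Bartlett decomposition of the Wishart matrix [13]. This gives

$$\delta_p\le\sum_{j=0}^{9}\mathrm{KL}\big(\chi^2_{p-1-j}\,\big\|\,\chi^2_{p-j}\big)\le C .\qquad\square$$

**Proof of Lemma 4.3.** For $r=0$ take $\Xi=0$. Otherwise put $u=\sqrt p\,\Pi_Ly$ and $w=\sqrt p\,\Pi_Ry$, expressed in principal bases of $L$ and $R$. We use four densities for $(u,w)$:

- $\nu$ is the true density;
- $\sigma$ is the density when $y$ is uniform;
- $\gamma_M$ is the Gaussian density with standard marginals $\gamma$ and cross-covariance $M=\operatorname{diag}(m_j)$;
- $\gamma_\circ$ is obtained from $\gamma_M$ by replacing each $m_j$ with $m_j^2>1/10$ by zero.

The same letters denote marginal and conditional densities. Put $k=\gamma_M/\gamma_\circ$.

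The density of $s$ coordinates of a uniform point on the sphere of radius $\sqrt p$, divided by the standard Gaussian density, equals $\phi_{p-s}(p-\|x\|^2)/\phi_p(p)$. Here $\phi_j$ is the $\chi_j^2$ density. By Stirling's formula, this ratio is bounded by an absolute constant $C_0$ for $s\le p/2$ (compare [8]). Applying this to $L$ and to $L+R$ gives

$$\sigma(u)\le C_0\gamma(u),\qquad\sigma(u,w)\le C_0\gamma_M(u,w). \tag{6.1}$$

Let $G(w)=(\nu(w)/\gamma(w))^{1/2}$, so that $\|G\|_{L^2(\gamma)}=1$. Let $TG(u)$ be the conditional mean of $G(w)$ given $u$ under $\gamma_\circ$. Nelson's inequality [15] states that $\|TG\|_{L^{10}(\gamma)}\le\|G\|_{L^2(\gamma)}$ when all squared correlations are at most $1/9$, as they are here.

Apply (4.1) to $\log G$ conditionally on $u$, and then to $10\log TG(u)$. We obtain

$$\frac12\,\mathbb E\log\frac{\nu(w)}{\gamma(w)}\le\mathbb E\log\frac{\nu(w\mid u)}{\gamma_\circ(w\mid u)}+\frac1{10}\,\mathbb E\log\frac{\nu(u)}{\gamma(u)}. \tag{6.2}$$

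By (6.1), the last expectation is at most $H(y)+\log C_0$. The chain rule and data processing give

$$\mathbb E\log\frac{\nu(w\mid u)}{\sigma(w\mid u)}\le H(y)-H(\Pi_Ly),$$

while (6.1) gives

$$\frac{\sigma(w\mid u)}{\gamma_\circ(w\mid u)}\le C_0\,k(u,w)\,\frac{\gamma(u)}{\sigma(u)}.$$

Insert these bounds in (6.2), multiply by 2, and add $\mathbb E\log(\gamma(w)/\sigma(w))$. This proves part 1 with

$$\Xi=\max\Big\{0,\ 2\log k(u,w)+2\log\frac{\gamma(u)}{\sigma(u)}+\log\frac{\gamma(w)}{\sigma(w)}\Big\}.$$

This function does not depend on the choice of principal bases, and it has the required invariance.

For part 2, the ratios $\gamma(u)/\sigma(u)$ and $\gamma(w)/\sigma(w)$ have mean at most 1 under $\sigma$. Hölder's and Jensen's inequalities therefore give

$$\mathbb E_\sigma\exp(\Xi/12)\le1+(\mathbb E_\sigma k^{1/2})^{1/3}.$$

By (6.1) and a Gaussian integration in each pair of principal coordinates,

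$$\mathbb E_\sigma k^{1/2}\le C_0\,\mathbb E_{\gamma_M}k^{1/2}=C_0\prod_{m_j^2>1/10}(1-m_j^2)^{-1/4}(1-m_j^2/4)^{-1/2}\le C_0\Delta(L,R).$$

Since $\Delta\ge1$, part 2 follows. □

**Proof of Lemma 4.4.** We may assume $r\ge1$. The unordered squared cosines $\lambda_j=m_j^2$ have the null distribution of squared sample canonical correlations [13, Section 11.3]. Their density on $[0,1]^r$ is proportional to

$$\prod_j\lambda_j^{-1/2}(1-\lambda_j)^\beta\prod_{i<j}|\lambda_i-\lambda_j|,\qquad\beta=\frac{n-3r-1}{2}\ge\frac n4 .$$

Given the other variables, $\lambda_j$ thus has density proportional to $\lambda^{-1/2}(1-\lambda)^\beta|\omega(\lambda)|$. Here $\omega$ is monic of degree $r-1$, and $|\omega|\le1$ on $[0,1]$.

By the Korkin-Zolotarev theorem, a monic polynomial of degree $r-1$ has $L^1$ norm at least $4(a/4)^r$ on an interval of length $a$. Using the interval $[0,1/20]$, we see that the normalizing integral is at least $4\cdot0.95^\beta\,80^{-r}$.

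Put $\psi(\lambda)=(1-\lambda)^{-q}\mathbf 1_{\{\lambda>1/10\}}$. For large $n$, the conditional mean of $\psi(\lambda_j)$ given the other variables is at most

$$\frac{2\cdot0.9^{\beta-q}}{4\cdot0.95^\beta\,80^{-r}}\le(18/19)^{n/4}\,89^{\,q}\le\exp(-0.009n)\le\frac1{2q}.$$

Integrating out one variable at a time gives

$$\mathbb E\,\Delta^q\le\mathbb E\prod_j\big(1+\psi(\lambda_j)\big)\le\Big(1+\frac1{2q}\Big)^r\le2.\qquad\square$$
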